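# CHOOSING A MODEL ON A REGULARIZED SOLUTION PATH: A WORST-CASE DICHOTOMY

Claude

*Autonomous unpublished manuscript*

We study the worst-case complexity of choosing $\lambda$ in the problem $\min_\beta\sum_i\ell(r_i(\beta))+\lambda\sum_j\phi(\beta_j)$. For regression, let $\ell$ and $\phi$ be convex, piecewise quadratic with rational pieces, and uniquely minimized at zero. Minimizing the hold-out squared error over $\lambda$ takes polynomial time for ridge regression and is NP-hard, even approximately, for every other such pair. For the LASSO, leave-one-out and $K$-fold cross-validation are NP-hard on data with entries in $\{-1,0,1\}$. Minimizing hold-out misclassification error is NP-hard for the support vector machine and for penalized logistic regression. For differentiable regression losses in our class that have a knot, such as Huber's, the longest unique $\ell_1$-penalized path has $(\Theta(n/p))^p$ pieces when $n\ge p$. Under the exponential time hypothesis, no tuning algorithm for these losses avoids an exponent linear in $p$.

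*Key words and phrases.* Cross-validation, Huber loss, LASSO, NP-hardness, solution paths.

**1. Introduction.** A regularization method produces a family of models, from which one must be chosen. The ingredients of this choice are:

- A training sample $(\mathbf x_i,y_i)$, $i\le n$, with $\mathbf x_i\in\mathbb R^p$.
- A fixed convex loss $\ell$, applied to the residual $r_i=y_i-\mathbf x_i^\top\beta$ in regression and to the margin $r_i=y_i\mathbf x_i^\top\beta$ in classification.
- A fixed convex penalty $\phi$.
- A validation sample $(\tilde{\mathbf x}_i,\tilde y_i)$.

For $\lambda>0$ the fitted models are

$$\mathcal B(\lambda)=\arg\min_{\beta}\ \sum_{i=1}^n\ell(r_i)+\lambda\sum_{j=1}^p\phi(\beta_j).\tag{1}$$

There is no intercept and no standardization. The *tuning problem* is to find the $\lambda$ with the smallest validation error. In regression this error is

$$V(\beta)=\sum_i(\tilde y_i-\tilde{\mathbf x}_i^\top\beta)^2 .$$

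In complexity statements the data are rational.

Building on the LARS algorithm [4], Rosset and Zhu [12] showed that piecewise quadratic losses with piecewise linear penalties have piecewise linear paths. One can then tune exactly by walking along the path. They asked which of these problems admit efficient algorithms, and conjectured that their algorithm for differentiable losses takes $O(n)$ steps on average.

Paths can be exponentially long for the LASSO [10] and for the support vector machine [5], although random perturbation of the design makes the LASSO path polynomial [9, 13]. A long path rules out listing all the models. It does not rule out finding the best one, just as long simplex paths do not make linear programming hard. We answer three questions.

1. *Which pairs can be tuned in polynomial time?* Among convex piecewise quadratic regression pairs with rational pieces and unique minima at zero, ridge regression is the only one, unless P = NP (Section 3.1). The hard pairs include the LASSO, the Huberized LASSO, the elastic net with fixed mixing and penalized quantile regression. In classification, even the smooth path of ridge-penalized logistic regression is hard to tune (Section 5).

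2. *What does a knot in the loss cost?* The LASSO has at most $3^p$ pieces for any $n$. For a differentiable loss in our class with a knot, the maximum over unique paths is $(\Theta(n/p))^p$ when $n\ge p$. Under the exponential time hypothesis, the exponent stays linear in $p$ for every tuning algorithm (Section 3.2).

3. *Does hardness require large numbers or an adversarial split of the data?* For the LASSO it does not. Leave-one-out cross-validation is NP-hard to approximate when all predictors and responses are $-1$, $0$ or $1$ (Section 4).

The closest hardness results that we know concern linear programming: questions about simplex paths [3], and bilevel programs with one upper-level variable [15]. Nonconvexity of cross-validation curves is studied in [14], and grids with additive error guarantees in [11]. Sharma [13] studies the complexity of tuning several families of algorithms. We have seen only an excerpt of that paper, and claim no priority for the bare statement that hold-out tuning of the LASSO is NP-hard.

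**2. A toolbox for computing along a path.** We will make the coefficients evaluate a circuit whose input moves with $\lambda$. Three of the ideas are borrowed. Iterated zigzags oscillate exponentially often [16], rectifier networks encode satisfiability [7], and an energy with weak feedback imitates a feedforward network [17].

A *gate of width $N$* is a function $u_0+\sum_{i=1}^N\sigma_i|u_i|$, where the $u_i$ are rational affine functions and $\sigma_i=\pm1$. A *circuit* is a list of gates $f_1,\dots,f_s$, with $f_k$ depending on $z_0,\dots,z_{k-1}$. Its *exact run* from $x$ is

$$z_0[x]=x,\qquad z_k[x]=f_k(z_0[x],\dots,z_{k-1}[x]).$$

The circuit is *ternary* if every gate is $(b_k+\sum_{j<k}a_{kj}z_j)_+$, with $a_{kj},b_k\in\{-1,0,1\}$ and $b_ka_{k0}=0$.

A vector $(z_0,\dots,z_l)$ is *$\delta$-accurate* if $|z_k-f_k(z_0,\dots,z_{k-1})|\le\delta$ for $1\le k\le l$. Induction shows that such a vector satisfies

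$$|z_k-z_k[x]|\le\Gamma(\delta+|z_0-x|),\tag{2}$$

where $\Gamma$ has polynomial bit length. For ternary circuits we can take $\Gamma=2^s$. Parameters called "small" or "large" below are likewise rational numbers of polynomial bit length.

A circuit is a *$q$-test* for a yes-or-no question if:

- When the answer is no, $z_s[x]=0$ for all real $x$.
- When the answer is yes, $z_s[x]=1$ on a closed interval $I\subset[2^{-q-1},2^{-q}]$. Moreover one gate, the *marker*, takes the values $0,1,0,1,0$ at the five points that bound the quarters of $I$.

LEMMA 1. *In time polynomial in $q$ and the instance size, one can construct:*

(a) *a ternary $q$-test for satisfiability of a 3-CNF formula, with all $z_k[x]\in[0,3]$ when $x\in[0,1]$;*

(b) *a $q$-test with $k+4$ gates for the existence of a $k$-clique in a graph.*

PROOF. Let $Z_N$ be the continuous piecewise linear function with $Z_N(i/N)=i\bmod 2$ for $0\le i\le N$, and breakpoints only at $1/N,\dots,(N-1)/N$. It maps each *lap* $[i/N,(i+1)/N]$ affinely onto $[0,1]$. Put $x_{j+1}=Z_N(x_j)$ and prescribe a lap for each of $x_1,\dots,x_m$. The values of $x_1$ that comply form an interval, which $x_{m+1}$ maps affinely onto $[0,1]$. Hence $Z_4(x_{m+1})$ can serve as the marker. Write $\operatorname{clip}(u)=(1-(1-u)_+)_+$.

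(a) Start from $(z_0)_+$, apply $x\mapsto\operatorname{clip}(2x)$ a total of $q$ times, and then apply $x\mapsto\operatorname{clip}(2x-1)$. The result $x_1$ always lies in $[0,1]$, and equals $2^{q+1}z_0-1$ on $[2^{-q-1},2^{-q}]$. Iterate $Z_4=Z_2\circ Z_2$, using $Z_2(x)=(2x-2(2x-1)_+)_+$ on $[0,1]$.

Give the $j$th Boolean variable the value $\operatorname{clip}(4x_j-2)$ and its negation the value $\operatorname{clip}(2-4x_j)$. The output is

$$\Big(1-\sum_{\text{clauses}}\big(1-\text{sum of the clause's literal values}\big)_+\Big)_+ .$$

A literal and its negation are never both positive. So for an unsatisfiable formula some clause has all its values zero, and the output is $0$. Given a satisfying assignment, prescribe the last lap for true variables and the first lap for false ones. The output is then $1$.

All coefficients used are integers of size at most 4. Repeating gates, including the constant gate $(1)_+$, makes them ternary. The range $[0,3]$ is immediate from the formulas.

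(b) Let the vertices be $0,\dots,N-1$. Put $L=8k^2N^2$, $x_1=2^{q+1}z_0-1$ and $x_{j+1}=Z_L(x_j)$ for $j\le k$. Add the marker, the single gate

$$G=\sum_{j\le k}\operatorname{dist}\big(N^2x_j,\{Na:0\le a<N\}\big)+\sum_{i<j\le k}\operatorname{dist}\big(N^2x_i+Nx_j,\{Na+b:ab\text{ is an edge}\}\big),$$

and the output gate $\operatorname{clip}(2-8G)$.

Given a clique $a_1,\dots,a_k$, prescribe for $x_j$ a lap containing $a_j/N$. Then $G\le k^2N^2/L=1/8$. Conversely, suppose $G<1/4$. Each $x_j$ is within $1/(4N^2)$ of some $a_j/N$. The integer $Na_i+a_j$ is then at distance less than 1 from an edge code, so it is an edge code. Thus the $a_j$ form a clique. □

The next lemma forces a minimizer to run a circuit.

LEMMA 2. *Fix $z_0$ and let $F=\sum_{k=1}^sF_k(z_0,\dots,z_k)$ with $F_k\ge0$. Let $C\ge1$ and let the positive weights $w_k$ satisfy $w_{k+1}\le w_k/(4C^2)$. Suppose that for every $k$ and every $\delta$-accurate $(z_0,\dots,z_{k-1})$ there is a $\zeta$ with $|\zeta-f_k|\le\delta$ and*

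$$F_k(\cdot,\zeta)\le Cw_k,\qquad F_k(\cdot,z)\ge F_k(\cdot,\zeta)+w_k/C\quad\text{whenever }|z-f_k|>\delta.\tag{3}$$

*Choosing $\zeta$ at every step gives $F\le2Cw_1$. If $F(z)\le F(z')+w_s/(2C)$ for all accurate $z'$ with this input, then $z$ is accurate.*

PROOF. The first claim is a geometric sum. For the second, let $k$ be the first inaccurate index. Let $z'$ agree with $z$ before $k$ and use the points $\zeta$ from $k$ on. Then

$$F(z)-F(z')\ge w_k/C-C\sum_{j>k}w_j\ge 2w_k/(3C),$$

a contradiction. □

**3. Piecewise quadratic loss and penalty.** Let $\mathcal Q$ be the class of convex functions $g:\mathbb R\to\mathbb R$ with $g(0)=0<g(r)$ for $r\neq0$ that consist of finitely many polynomial pieces of degree at most two, with rational coefficients and breakpoints. A *knot* is a point where the polynomial changes. If neither $\ell$ nor $\phi$ has a knot, then (1) is ridge regression.

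3.1. *Main result.*

THEOREM 3. *Fix $\ell,\phi\in\mathcal Q$ and consider regression.*

(a) *If neither function has a knot, one can decide in polynomial time whether some $\lambda>0$ gives $V$ at most a given rational number.*

(b) *Otherwise, from a 3-CNF formula $\Phi$ and an integer $q\ge2$, one can construct training and validation samples in time polynomial in $|\Phi|+q$ such that:*

- *if $\Phi$ is satisfiable, then for some $\lambda>0$ we have $V\le2^{-q}$ on all of $\mathcal B(\lambda)$;*
- *if it is not, then $V\ge1/16$ on $\mathcal B(\lambda)$ for every $\lambda>0$.*

Part (b) holds however ties in (1) are broken. At a rational $\lambda$, problem (1) is a convex quadratic program and is solvable in polynomial time [8]. So, unless P = NP, no polynomial-time algorithm finds a $\lambda$ whose error is within any fixed polynomial factor of the best.

We first show that any knot can run a circuit.

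LEMMA 4. *Let $g\in\mathcal Q$ have a knot at $\kappa$. Take a ternary circuit, or an arbitrary circuit if $g$ is differentiable at $\kappa$. Given $\delta,\omega\in(0,1)$, one can compute in polynomial time a number $e>0$ and affine functions $A_i(z)$ with $\sum_i(A_i-\kappa)=0$ such that*

$$F(z)=\sum_i\big[g(A_i(z))-g(\kappa)\big]\ge0$$

*has the following properties for every input $|z_0|\le2$.*

(i) *The exact run has $F\le\omega$.*

(ii) *If $F(z)\le F(z')+e$ for all $\delta$-accurate $z'$ with the same input, then $z$ is $\delta$-accurate.*

*A gate of width $N$ uses at most $3N+3$ of the functions $A_i$.*

PROOF. Choose $\tau>0$ so that $g(\kappa+r)=g(\kappa)+b_\pm r+a_\pm r^2$ for $0\le\pm r\le2\tau$. Put $a=a_++a_-$ and $\Delta=a_+-a_-$. The functions

$$S(r)=g(\kappa+r)+g(\kappa-r)-2g(\kappa),\qquad T(r)=g(\kappa+2r)+2g(\kappa-r)-3g(\kappa)$$

are convex and nonnegative. For $|r|\le\tau$,

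$$S(r)=(b_+-b_-)|r|+ar^2,\qquad T(r)=3ar^2+\Delta r|r|\quad\text{if }b_+=b_-.\tag{4}$$

Let $R$ bound the coordinates, the affine functions in the gates and $|f_k|+1$ on accurate vectors. We construct $F_k$ satisfying (3) with $\zeta=f_k$. By convexity it is enough to check the increase at $z=f_k\pm\delta$.

Suppose $b_+>b_-$ and the gate is $u_+$. Take

$$F_k=S(\varepsilon(z-u))+S(\varepsilon z)+S(\varepsilon(z-R)).$$

The function $|z-u|+|z|+|z-R|$ is minimized at the median $u_+$ and grows with slope at least 1 on each side. The increase is therefore at least $(b_+-b_-)\varepsilon\delta-9aR^2\varepsilon^2$. This gives (3) with $w_k=\varepsilon$ for all small $\varepsilon$.

Suppose $b_+=b_-$, so that $\Delta\ne0$ and $a>0$. Let the gate be $u_0+\sum_{i=1}^N\sigma_i|u_i|$ and put $K=3a/|\Delta|$. Choose a rational $c>0$ so small that $\eta=ac^2/|\Delta|$ satisfies $(N+1)(K+1)\eta R\le\delta/4$. Take

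$$F_k=S\Big(\varepsilon c\big(z-u_0-K\textstyle\sum_{i\ge1}u_i\big)\Big)+\sum_{i=1}^NT\big(-\varepsilon\sigma_i\operatorname{sgn}(\Delta)(u_i+\eta z)\big).\tag{5}$$

For $|z|\le R$ and small $\varepsilon$, (4) gives

$$\frac{\partial F_k}{\partial z}=2|\Delta|\eta\varepsilon^2\Big(z-u_0+KN\eta z-\sum_i\sigma_i|u_i+\eta z|\Big).$$

The bracket is within $\delta/4$ of $z-f_k$. The increase is therefore at least $|\Delta|\eta\varepsilon^2\delta^2/2$, which gives (3) with $w_k=\varepsilon^2$.

In both cases $C$ has polynomial bit length and does not depend on $\varepsilon$. Use $\varepsilon=\varepsilon_1^k$ for gate $k$, with $\varepsilon_1$ small, and apply Lemma 2. □

PROOF OF THEOREM 3. (a) By Cramer's rule, the validation error is a rational function of $\lambda$ of degree at most $2p$, computable in polynomial time. Univariate real root isolation [1] answers the question.

(b) Take the $q$-test of Lemma 1(a) and $\delta=2^{-q}/\Gamma$. Apply Lemma 4 with a small constant $\omega$, fixed in Step 3. Let $M$ be a large perfect square. Below, $O(\cdot)$ hides factors of polynomial bit length that do not depend on $M$.

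Every affine function of the coefficients is the residual of some observation, so we describe samples by their residuals. The coefficients include $t$ and $z_1/M,\dots,z_s/M$. The circuit's input is $z_0=t-1/2$.

*Case A: $\ell$ has a knot.* Take $g=\ell$. The training residuals are $1-t$ and the $A_i(z)$. The validation residuals are $z_0$ and $1-z_s$. Up to a constant, the objective is

$$\ell(1-t)+\lambda\phi(t)+F(z)+\lambda\sum_k\phi(z_k/M).$$

*Case B: only $\phi$ has a knot.* Rescaling $\lambda$, assume $\ell(r)=r^2$. Take $g=\phi$, add a coefficient $\xi_i$ for each $A_i$, and put $v_i=\xi_i-A_i(z)$. The training residuals are $1-t$ and the $Mv_i$. The validation residuals are $z_0$, $1-z_s$ and the $\sqrt M\,v_i$. The objective is

$$\ell(1-t)+\lambda\phi(t)+M^2\sum_iv_i^2+\lambda\sum_i\phi(A_i(z)+v_i)+\lambda\sum_k\phi(z_k/M).$$

Call a solution *admissible* if $|z_0|\le1/4$ and, in Case B, all $|v_i|\le M^{-1/2}$.

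*Step 1: for every $\lambda>0$, admissible solutions are accurate.* Let $z'$ be accurate with the same input.

In Case A, comparison with $\beta=0$ gives $\lambda\phi(1/4)\le\sum_i\ell(y_i)$. The responses do not involve $M$, so $\lambda=O(1)$. Comparison with $z'$ then gives $F(z)\le F(z')+O(1/M)$.

In Case B, compare with $z'$ while holding $t$ and $v$ fixed. The factor $\lambda$ cancels, leaving

$$\sum_i\phi(A_i(z)+v_i)\le\sum_i\phi(A_i(z')+v_i)+O(1/M).$$

Since $\phi$ grows at least linearly, all the arguments are $O(1)$. Since it is locally Lipschitz, $F(z)\le F(z')+O(M^{-1/2})$.

In both cases Lemma 4(ii) applies once $M$ is large.

*Step 2: unsatisfiable formulas.* A solution with $V<1/16$ is admissible, hence accurate. By (2) it has $|z_s|\le1/4$. Then $V\ge9/16$, a contradiction.

*Step 3: satisfiable formulas.* Fix constants $0<\lambda_1<\lambda_2$ with $\lambda_1\phi(1)<\ell(1/4)$ and $\ell(1)<\lambda_2\phi(1/4)$. For $\lambda\in[\lambda_1,\lambda_2]$, the objective is $\ell(1-t)+\lambda\phi(t)$ plus a remainder. In Case B we subtract the constant $\lambda\sum_i\phi(\kappa)$ from that remainder.

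The remainder is nonnegative in Case A. In Case B, a subgradient $b$ of $\phi$ at $\kappa$ bounds it below by $\sum_i(M^2v_i^2+\lambda bv_i)\ge-O(M^{-2})$. At the exact runs with $t\in\{0,1\}$ and $v=0$, it is at most $(1+\lambda_2)\omega+O(1/M)$.

Take $\omega$ small and $M$ large. Then all solutions at $\lambda_1$ have $t>3/4$, and all solutions at $\lambda_2$ have $t<1/4$. In Case B, comparison with these runs also gives $v_i=O(1/M)$ throughout $[\lambda_1,\lambda_2]$.

Let $x^*$ be the midpoint of $I$. Consider the set of $\lambda\in[\lambda_1,\lambda_2]$ for which some solution has $z_0\ge x^*$, and the set for which some solution has $z_0\le x^*$. They are closed and nonempty and cover the interval, so they share a point $\lambda$. By convexity, $\mathcal B(\lambda)$ contains a solution with $z_0=x^*$.

Every solution at this $\lambda$ has $z_0\in I$. Otherwise $\mathcal B(\lambda)$ contains a segment along which $z_0$ runs from $x^*$ to an endpoint of $I$. The marker coordinate is affine on that segment. By Step 1 it is within $1/4$ of $0,1,0$ at the start, middle and end, which is impossible.

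Thus $V\le2\cdot4^{-q}+O(1/M)\le2^{-q}$ on $\mathcal B(\lambda)$. □

3.2. *Computational considerations for almost quadratic loss.* Differentiable members of $\mathcal Q$ are "almost quadratic" in the sense of [12]. The heuristic count given there allows $O(n)$ steps for residuals crossing knots. The worst case is much larger.

THEOREM 5. *Let $\ell\in\mathcal Q$ be differentiable with $m\ge1$ knots, let $\phi=|\cdot|$ and let $n\ge p$. Among regression data sets with a unique solution for every $\lambda>0$, the largest number of linear pieces of the path lies between*

$$\Big(\frac n{12p}\Big)^p\qquad\text{and}\qquad\Big(\frac{3\mathrm e\,mn}{p}\Big)^p .$$

In particular, for each fixed $p$ the worst case for the Huberized LASSO is $\Theta(n^p)$.

PROOF. *Upper bound.* Record the signs of the coefficients and, for each residual, the half-open interval between knots that contains it. The usual cell count for $mn$ hyperplanes shows that there are at most $3^p\sum_{j\le p}\binom{mn}j\le(3\mathrm e\,mn/p)^p$ such patterns. For a fixed pattern the gradient of the loss is affine, so the pairs $(\lambda,\beta)$ satisfying the Karush–Kuhn–Tucker conditions form a convex set. By uniqueness, this set is the graph of an affine function on an interval.

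*Lower bound.* We may assume $n\ge12p$. Put $N=\lfloor(n-2)/(3p)\rfloor$, so that $N\ge n/(6p)\ge2$. Apply Lemma 4 to the gates $f_k=Z_N(z_{k-1})$, $1\le k<p$, with $\delta=N^{-2p}/100$. These gates have width $N-1$, with $u_i=Nz_{k-1}-i$.

Choose distinct $c_1,\dots,c_N\in[1/3,2/3]$. With coefficients $z_0,z_1/M,\dots,z_{p-1}/M$, at most $3Np+2\le n$ observations give, up to a constant, the loss

$$G(z)=S(\varepsilon_0(2-z_0))+F(z)+\sum_{i=1}^NT(\varepsilon'(z_{p-1}-c_i)).$$

Pad the sample with zero observations. We choose $\varepsilon_0$ small, then $\omega$, and then $\varepsilon'$ and $1/M$.

The vector $z=0$ is an exact run, so we can arrange $G(0)<a\tau^2$. Every solution has $G\le G(0)$, so all its arguments of $S$ and $T$ lie in $(-\tau,\tau)$. On that convex region $G$ is strictly convex, because the arguments of the $S$ terms determine $z$. The solution is therefore unique for every $\lambda>0$.

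Put $w_0=a\varepsilon_0^2$. For $\lambda\in[2w_0,4w_0]$, the function $w_0(2-z_0)^2+\lambda|z_0|$ is minimized at $x=2-\lambda/(2w_0)\in[0,1]$. The other terms of the objective are nonnegative, and they are arbitrarily small at the exact run from $x$. Hence $|z_0-x|\le\delta$. Lemma 4(ii) shows that the solution is accurate. Since $Z_N$ is $N$-Lipschitz,

$$|z_k-z_k[x]|\le2N^k\delta\le N^{-p}/50 .$$

The function $z_{p-1}[x]$ has $N^{p-1}$ laps, each mapped onto $[0,1]$. For each lap and each $i$, take the smallest $\lambda$ with $x$ in that lap and $z_{p-1}=c_i$. Such a $\lambda$ exists by continuity, and its $x$ is interior to the lap. This gives $N^p$ distinct values. We show that each is a breakpoint.

At such a value $z_{p-1}[x]\in[1/4,3/4]$. Each earlier $z_k[x]$ is therefore at least $N^{-p}/4$ from the grid $\{j/N\}$. It follows that all coefficients are positive and that no $u_j+\eta z$ in (5) vanishes. Near this point, the stationarity equation for $z_{p-1}$ reads

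$$2\Delta\varepsilon'^2|z_{p-1}-c_i|=\text{an affine function of }(z,\lambda).$$

If the path were affine near this $\lambda$, the left side would be affine too. That forces $z_{p-1}=c_i$ on a neighborhood, contrary to the choice of the smallest $\lambda$. □

The exponential time hypothesis implies that $k$-clique on $N$ vertices has no algorithm running in time $f(k)N^{o(k)}$ for any computable $f$ [2].

COROLLARY 6. *Assume that hypothesis. For $\ell$ and $\phi$ as in Theorem 5, no algorithm approximates the smallest validation error within a constant factor in time $f(p)\cdot(\text{input length})^{o(p)}$, with $f$ computable.*

PROOF. Since $\ell$ is differentiable, Lemma 4 accepts the test of Lemma 1(b). Case A of the proof of Theorem 3 uses only the defining properties of a $q$-test. It now gives a polynomial-time reduction from $k$-clique with $p=k+5$. □

**4. Cross-validating the LASSO.** Let $\ell(r)=r^2$ and $\phi=|\cdot|$. Given a partition of one data set into folds, let $\mathrm{CV}(\lambda)$ be the sum of squared errors when each fold is predicted by the LASSO fitted to the others. We first run a circuit using only small entries.

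PROPOSITION 7. *Take a ternary circuit with all $z_k[x]\in[0,3]$ for $x\in[0,1]$, a rational $\delta\in(0,1/2]$ and an integer $\mu\ge1$. In polynomial time one can construct an invertible $p\times p$ design and a response, with entries in $\{-1,0,1\}$, that have the following property.*

*Repeat each observation $i$ any number $m_i\in\{1,\dots,\mu\}$ of times, and let $\lambda\in[\delta,1/2]$. Then $s$ designated LASSO coefficients satisfy*

$$|z_k-z_k[\lambda/(2m_0)]|\le\delta,\qquad 1\le k\le s.$$

*Moreover all residuals are at most $\lambda$ in absolute value, and $\|\hat\beta\|_1\le3p$.*

PROOF. Put $\delta'=2^{-s-1}\delta/\mu$ and $C=16s^2/\delta'^2$. Let $h$ be the least integer with $4\mu4^{-h}\le\delta'^2/(4C^2)$, and put $B=40hs^3$.

The coefficients are $\gamma_0,\dots,\gamma_B$, a slack $\sigma$, the gate values $z_1,\dots,z_s$, and $v_{kj},v'_{kj}$ for $1\le j\le kh$. Set $z_0=1-\gamma_0$ and $\bar v_{kj}=v_{kj}+v'_{kj}$, with $\bar v_{k,kh+1}=0$. Write gate $k$ as $(u_k)_+$ and put $d_k=z_k-u_k$. The residuals are

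$$1-\gamma_j\quad(0\le j\le B),\qquad \rho=\sum_{j\ge1}\gamma_j-\sigma-\sum_{k\ge1}z_k-\sum_{k,j}\bar v_{kj},$$

$$e_{k0}=d_k-\bar v_{k1},\qquad e_{kj}=v_{kj}-\bar v_{k,j+1},\qquad e'_{kj}=v'_{kj}-\bar v_{k,j+1}.$$

Observation $0$ is the one with residual $1-\gamma_0$. All entries are ternary, and after reordering the design is triangular with diagonal $\pm1$.

*Small weights.* The residuals of gate $k$ satisfy

$$d_k=e_{k0}+\sum_{j\ge1}2^{j-1}(e_{kj}+e'_{kj}),$$

and for given $d_k$ this is the only constraint on them. By Cauchy–Schwarz, their smallest sum of squares, counted with multiplicities, is $w_kd_k^2$, where $4^{-kh}\le w_k\le4\mu4^{-kh}$. Thus $w_1\le\delta'^2/(4C^2)$ and $w_{k+1}\le w_k/(4C^2)$. If $d_k\ge0$, the minimizing residuals are nonnegative, and hence so are the $v$'s and $v'$'s.

*Removing the shrinkage.* As in the simplex formulation of the LASSO [6], a slack absorbs the cost of positive coefficients. Use $|b|=b+2b_-$, where $b_-=(-b)_+$, for every coefficient other than the $\gamma_j$. Drop the nonnegative term $2\lambda\sigma_-$, and use $\rho$ as a variable in place of $\sigma$. After minimizing over $v$ and $v'$, the relaxed objective is

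$$(m_\rho\rho^2-\lambda\rho)+\sum_{j\ge1}\big[m_j(1-\gamma_j)^2+2\lambda(\gamma_j)_+\big]+\big[m_0z_0^2+\lambda|1-z_0|\big]+\sum_kF_k .$$

Here $F_k\ge2\lambda(z_k)_-+w_kd_k^2$, with equality if $d_k\ge0$. The minimizer has $\rho=\lambda/(2m_\rho)$, and $\gamma_j=1-\lambda/m_j\ge1/2$ for $j\ge1$.

*Running the circuit.* On $\delta'$-accurate vectors with $z_0\in[0,1]$ we have $|z_k|\le4$ and $|u_k|\le4s$. Since $\lambda\ge4sw_k$, the function $2\lambda z_-+w_k(z-u_k)^2$ is minimized at $(u_k)_+$, where it equals $F_k$. Strong convexity gives (3) with accuracy $\delta'$ and $\zeta=(u_k)_+$.

The term $m_0z_0^2+\lambda|1-z_0|$ is minimized at $x=\lambda/(2m_0)$. Comparison with the exact run from $x$ yields

$$(z_0-x)^2+\sum_kF_k\le2Cw_1\le\delta'^2 .$$

So $z_0\in[0,1]$, and Lemma 2 shows that $z$ is $\delta'$-accurate. Inequality (2) gives $|z_k-z_k[x]|\le\delta$. The last display also completes the bound on the residuals.

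*Checking the relaxation.* We have $\bar v_{k1}=d_k-e_{k0}$ and $2\bar v_{k,j+1}=\bar v_{kj}-e_{kj}-e'_{kj}$. Hence $|\bar v_{kj}|\le4s+2$, and $|v_{kj}|,|v'_{kj}|\le7s$. The gate values and these auxiliary coefficients have total $\ell_1$ norm at most $18hs^3$. Therefore

$$\sigma\ge B/2-1/4-18hs^3>0 .$$

The dropped term vanishes, so the relaxed minimizer is the LASSO solution. Its $\ell_1$ norm is at most $3B\le3p$. □

THEOREM 8. *From a 3-CNF formula $\Phi$ and integers $Q\ge1$ and $\mu\ge2$, one can construct a data set with entries in $\{-1,0,1\}$ in time polynomial in $|\Phi|+Q+\mu$. It consists of two probe observations and $\mu$ copies each of some ordinary observations. For every partition in which no fold contains all copies of an ordinary observation,*

$$\inf_{\lambda>0}\mathrm{CV}(\lambda)\le2^{-Q}\ \text{ if $\Phi$ is satisfiable},\qquad\inf_{\lambda>0}\mathrm{CV}(\lambda)\ge\frac1{16\mu^2}\ \text{ otherwise}.$$

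Taking $\mu=2$ shows that leave-one-out cross-validation, and $K$-fold cross-validation with given folds, are NP-hard to approximate within a factor $2^{n^c}$ for some $c>0$. If observations are assigned to $K\ge2$ folds independently and uniformly, the condition on the partition fails with probability at most $n2^{1-\mu}$.

PROOF. Let $q$ be large. The design is block diagonal, so each fit splits into two independent problems.

The *guard block* comes from Proposition 7 for the single gate $z_1=(-1)_+$, with accuracy $2^{-q}$. Its probe has residual $z_1$. Let $p_1$ be its number of coefficients. Without the probe, its least squares solution has $z_1=-1$. Its Gram matrix has smallest eigenvalue at least $p_1^{-2p_1}$, because the ternary design has determinant $\pm1$. The optimality conditions then place the LASSO within $\lambda p_1^{2p_1+1}/2$ of least squares. So $z_1\le-1/2$ whenever

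$$\lambda\le\delta_2:=\min\big(2^{-q},\,p_1^{-2p_1-1}\big).$$

The *main block* comes from Proposition 7 for the $q$-test of Lemma 1(a), with accuracy $\delta_2$. Its probe has residual $1-z_s$.

Suppose $\Phi$ is unsatisfiable.

- For $\lambda\le\delta_2$, the guard probe has held-out squared error at least $1/4$.
- For $\delta_2\le\lambda\le1/2$, the main probe has held-out squared error at least $(1-\delta_2)^2\ge1/4$.
- For $\lambda\ge1/2$, consider $\gamma_0$ in the guard block, which occurs only in the residual $1-\gamma_0$. With $m\le\mu$ training copies, a held-out copy has residual $\min(1,\lambda/(2m))\ge1/(4\mu)$.

Suppose $\Phi$ is satisfiable. Let $m_0$ be the number of training copies of the main block's observation $0$ when the main probe is held out. Take $\lambda=2m_0x$ with $x\in I$, so that $2^{-q}\le\lambda\le2\mu2^{-q}\le1/2$. By Proposition 7, both probes have held-out residuals of size at most $\lambda$.

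Combine the two block fits that predict these probes into one vector $\beta^\circ$. All its residuals on the full data have size at most $\lambda$, and $\|\beta^\circ\|_1\le3p$. Comparison with $\beta^\circ$ bounds the optimal objective on every training set by $n\lambda^2+3p\lambda\le4n\lambda$.

Each held-out ordinary observation has a copy in its training set, so its squared error obeys the same bound. Hence $\mathrm{CV}(\lambda)\le8n^2\mu2^{-q}$. Since $n$ is polynomial in $|\Phi|+q+\mu$, a polynomially bounded $q$ makes this at most $2^{-Q}$. □

**5. Using classification losses.** In classification no knot is needed. The next result covers the hinge, squared hinge, Huberized squared hinge, logistic and exponential losses, with either the $\ell_1$ or the ridge penalty. A zero margin counts as an error.

THEOREM 9. *Let $\ell,\phi:\mathbb R\to[0,\infty)$ be convex. Assume that $\ell(0)>0$, that $\ell(r)=O(1/r)$ as $r\to\infty$, and that $\phi$ vanishes only at $0$. From a 3-CNF formula one can construct, in polynomial time, a training sample and two validation points such that:*

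- *if the formula is satisfiable, then for some $\lambda>0$ every model in $\mathcal B(\lambda)$ classifies both points correctly;*
- *otherwise, no model on the path does.*

PROOF. Margins are arbitrary linear functions of $\beta$, with no constant term. The reduction uses finitely many rational constants that depend only on $(\ell,\phi)$.

Put $b=-\ell'_+(0)>0$. Choose $r_1>0$ with $\ell(r_1)>0$, and an integer $a$ so large that

$$D(r)=a\ell(r)+\ell(-r)$$

has $D'_+(r_1)<0$. Choose $r_2>r_1$ with $D'_-(r_2)>0$. A term $D(\cdot)$ uses $a+1$ observations.

Put $\theta=4r_2/r_1$ and $t_2=r_1/(4\theta)$. Fix $0<\lambda_1<\lambda_2$ so that $D+\lambda_1\phi$ is strictly decreasing up to $r_1$, and $D+\lambda_2\phi$ is strictly increasing from $t_2/2$ on.

*The first validation point.* Use two separate coefficients $g_1,g_2$ with losses $D(R_1g_1)$ and $D(R_2g_2)$, and take the validation margin $g_1-g_2$. Always $0\le R_jg_j\le r_2$.

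Choose $R_1$ so large that $R_1g_1\ge r_1$ for $\lambda\le\lambda_2$. Choose $R_2$ so large that $r_2/R_2<r_1/R_1$ and that $D(R_2g)-D(R_1g)$ is strictly decreasing on $[0,r_1/R_2]$. The margin is then positive for $\lambda\le\lambda_2$.

Since $\lambda\phi(g_1)\le D(0)$, there is a constant $\Lambda\ge\lambda_2$ such that $g_1\le r_1/R_2$ for $\lambda>\Lambda$. Adding the two optimality inequalities shows that $D(R_2g)-D(R_1g)$ is no larger at $g_2$ than at $g_1$. Hence $g_2\ge g_1$, and the point is misclassified for all $\lambda>\Lambda$.

*The second validation point.* Now let $\lambda\le\Lambda$. Take the ternary $0$-test and further coefficients $t,c/M,z_1/M,\dots,z_s/M$. Put $z_0=\theta t$ and $u_k=b_kc+\sum_{j<k}a_{kj}z_j$. The validation margin is $z_s-c/2$. Up to a constant, the loss is $D(c)+D(t)+\sum_kF_k$, where

$$F_k=\ell(-w_kz_k)-\ell(0)+\ell(Hz_k)+\ell(H(z_k-u_k)),\qquad w_k\le1\le H.$$

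Take $\delta=2^{-s-3}\min(r_1,1)$, $f_k=(u_k)_+$ and $\zeta=f_k+\delta/2$. We check (3) uniformly for $(c,t)\in[0,2r_2]\times[-1,2r_2]$.

The inequality $\ell(r)\ge\ell(0)-br$ gives $F_k\ge\ell(0)$ when $z_k<0$. The last term of $F_k$ gives the same bound when $0\le z_k<f_k$. Elsewhere $F_k\ge0$.

Once the weights are fixed, choose $H$ with $2\ell(H\delta/2)\le bw_s\delta/4$. The decay assumption gives $H$ polynomial bit length. For small weights we then have $F_k(\cdot,\zeta)\le Cw_k$, with $C$ independent of the weights. For $z_k>f_k+\delta$,

$$F_k(\cdot,z_k)-F_k(\cdot,\zeta)\ge bw_k\delta/2-2\ell(H\delta/2)\ge bw_k\delta/4 .$$

So Lemma 2 applies with $w_k=\varepsilon^k$ and $\varepsilon$ small. Finally, take $M$ so large that on accurate vectors the penalty on $c/M$ and the $z_k/M$ is at most $w_s/(2C)$.

The terms other than $D(c)+D(t)+\lambda\phi(t)$ are nonnegative, and a choice of $z$ makes them at most $3Cw_1$ anywhere on the rectangle. Thus $(c,t)$ minimizes that function to within $3Cw_1$. For small $\varepsilon$, every solution therefore has $c\in[r_1/2,2r_2]$ and $t\in[-1,2r_2]$. It also has $t>r_1/2$ at $\lambda_1$ and $t<t_2$ at $\lambda_2$.

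Put $x=z_0/c$. Lemma 2 and (2) give

$$|z_k/c-z_k[x]|\le2^s\delta/c\le1/4 .$$

If the formula is unsatisfiable, the second margin is negative for every $\lambda\le\Lambda$.

Suppose it is satisfiable. We have $x>1$ at $\lambda_1$ and $x<1/2$ at $\lambda_2$. Division by $c$ maps segments to segments, so the midpoint and marker argument in Step 3 of Theorem 3 applies to $z/c$. It gives a $\lambda\in[\lambda_1,\lambda_2]$ with $x\in I$ on all of $\mathcal B(\lambda)$. Both validation margins are positive there. □

**6. Conclusion.** Piecewise linearity makes each step of a path algorithm cheap. The knots that produce the pieces also let the path evaluate circuits. Within $\mathcal Q$, one knot in the loss or the penalty makes tuning NP-hard. For almost quadratic losses in $\mathcal Q$ with a knot and the $\ell_1$ penalty, no algorithm improves on the order of the exponent in the path length, under the exponential time hypothesis.

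These are worst-case results, and the designs we construct are badly conditioned. They are consistent with additive guarantees that depend on the scaling or conditioning of the data [11]. They do not settle the average-case conjecture of [12], and they do not cover nonseparable penalties such as the $\ell_\infty$ norm or total variation.
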